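\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bt}{\overline{\tau}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Moment Thresholds for Distributed Stochastic Approximations with Unbounded Stochastic Information Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed Borkar-Meyn theorem of Redder, Ramaswamy and Karl says that stochastic approximations with unbounded random delays remain bounded almost surely. We determine, under weaker hypotheses, how large this random bound is. For stepsizes $\alpha/n$, noise and initial value with $r$ moments, and delays with $p$ moments, the supremum of the iterates has all moments of order below $(1/r+\alpha\lambda/p)^{-1}$. Here $\lambda$ is the largest growth rate that delays can induce in the ODE at infinity. For more slowly decaying stepsizes we obtain a similar threshold in terms of stretched exponential delay moments. The thresholds are exact for every drift if a vanishing bias is admitted, and exact without bias if the drift is linear and irreducible at infinity. As an application, we find the critical number of delay moments for mean-square convergence of asynchronous SGD on a quadratic objective with Hessian $H$. It equals $0.5569\ldots\times\alpha\norm{H}$.
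\end{abstract}

\section{Introduction}

Since the work of Robbins and Monro \cite{RM}, stochastic approximation (SA) has been a basic tool for finding zeros of a function that can only be sampled. Large problems in optimization and learning are often split among agents that exchange their variables over a network \cite{TBA}. Each agent then computes with outdated copies, whose lag is called the Age of Information (AoI). Outdated copies can push the iteration in the wrong direction, so the first question about such a scheme is how far its iterates can stray.

To fix ideas, let $x_n=(x^1_n,\ldots,x^D_n)\in\R^d=\R^{d_1}\times\cdots\times\R^{d_D}$ evolve by
\begin{equation}\label{eq:intro}
x^i_{n+1}=x^i_n+a(n)\big[h^i(x^1_{n-\tau_{i1}(n)},\ldots,x^D_{n-\tau_{iD}(n)})+M^i_{n+1}\big],\qquad n\ge1,
\end{equation}
where
\begin{enumerate}
\item $h$ is a Lipschitz drift whose scaling limit $h_\infty(x)=\lim_{c\to\infty}h(cx)/c$ defines a globally asymptotically stable ODE;
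\item the delays $\tau_{ij}(n)$ are stochastically dominated by one random variable $\bt$;
\item $M_{n+1}$ is martingale difference noise and $a(n)$ is the stepsize.
\end{enumerate}
Redder, Ramaswamy and Karl \cite[Theorem 1]{RRK} proved a distributed Borkar-Meyn theorem (BMT) for \eqref{eq:intro}. Suppose that the delays grow by at most one per step and that $\E[\bt^p]<\infty$ for some $p>0$. Then $\sup_n\norm{x_n}<\infty$ almost surely, for $a(n)=\alpha/n$ and for $a(n)=\alpha n^{-1/q}$ with $1<q<\min\{2,p\}$. The theorem gives no information on the size of this supremum. In particular, it does not say whether the mean-square error stays bounded. We show that it need not, and we locate the threshold.

\subsection{Main Contribution}

Our main result is a quantitative distributed BMT (Theorem \ref{thm:main}) with a converse (Theorem \ref{thm:converse}). Let $\lambda(\rho)$ be the largest exponential growth rate of $\dot y=h_\infty(y)$ when its arguments may be delayed by up to $\rho$ units of time. For $a(n)\sim\alpha n^{-1/q}$ put
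\begin{equation}\label{eq:Gamma}
\begin{aligned}
\ell(m)&=\log(1+m), & \Gamma&=\alpha\lambda(\infty), &&\text{if } q=1,\\
\ell(m)&=m^{q-1}, & \Gamma&=q\alpha^q\int_0^\infty\lambda(\rho)\rho^{-q}\,d\rho, &&\text{if } q>1.
\end{aligned}
\end{equation}
Informally, the two theorems say that the worst delays dominated by $\bt$ multiply the size of the iterates by $\exp((\Gamma+o(1))\ell(\bt))$. If the noise and the initial value have $r$ moments and $\E[e^{p\ell(\bt)}]<\infty$, it follows that
\begin{equation}\label{eq:threshold}
\E\Big[\sup_n\norm{x_n}^s\Big]<\infty\qquad\text{whenever}\qquad\frac1s>\frac1r+\frac\Gamma p .
\end{equation}
When the inequality for $s$ is reversed, even $\sup_n\E[\norm{x_n}^s]$ can be infinite. Two components lead to these statements.
\begin{enumerate}
\item We bound $\sup_n\norm{x_n}$ by the product of a noise factor, which is as integrable as the noise, and a factor determined by the delays alone. The second factor is estimated from the marginal delay distributions, with no assumption on dependence.
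\item We turn fast growing solutions of the delayed ODE into delay sequences for the iteration. This attains $\Gamma$ for every drift if a vanishing bias is admitted, as it is in Theorem \ref{thm:main}. Without bias, it attains $\Gamma$ when $h_\infty$ is linear and irreducible, and some positive constant for every drift.
\end{enumerate}

\subsection{Further Results}

The weakest consequence of Theorem \ref{thm:main} is almost sure stability, and it already contains \cite[Theorem 1]{RRK}. It needs only $\E[\ell(\bt)]<\infty$. This is a logarithmic moment for $q=1$, and a moment of order $q-1$, instead of order greater than $q$, for $q>1$. The delays may jump upwards, and the noise may have infinite variance.

In Section \ref{sec:app} we compute $\lambda$ for asynchronous stochastic gradient descent (SGD) on a quadratic objective. With the classical tuning of the stepsize $\alpha/n$, the number of delay moments needed to guarantee mean-square convergence is at least $0.278$ times the condition number. Almost sure convergence, in contrast, holds under a moment of any order.

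\subsection{Related Work}

The scaling criterion is due to Borkar and Meyn \cite{BM}. Convergence under delays was studied in \cite{Borkar98} with stability as a hypothesis, and Bhatnagar \cite{Bhatnagar} proved stability for bounded delays. The closest work is \cite{RRK}, from which we take the model and the idea of rescaling by a running maximum; see also the thesis \cite{Redder}. Yu, Wan and Sutton \cite{YWS} later proved almost sure stability for asynchronous updates with a vanishing bias, but without communication delays.

In the absence of delays, Borkar, Chen, Devraj, Kontoyiannis and Meyn \cite{BCDKM} derive fourth moment bounds from the scaling criterion under Markovian noise. They also give a recursion that converges almost surely while its second moment diverges. There the divergence is caused by the noise, whereas our examples need no noise.

For delayed gradient methods, Zhou et al.\ \cite{Zhou} prove mean-square results under deterministic unbounded delays. Zheng, Javidi and Touri \cite{ZJT} do so for projected SGD with independent delays that have bounded second moments and are at most a fixed fraction of the current time. Both papers bound the second moment of the stochastic gradients uniformly. This excludes the amplification studied here. We know of no earlier moment bound for \eqref{eq:intro} under the scaling criterion with unbounded delays.

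\subsection{Methods}

The ODE method usually waits until the delays are negligible on the time scale of the ODE. The size of $\sup_n\norm{x_n}$ is decided before that time, so we compare the iteration with delay differential equations instead. We adapt three known devices: the convex ordering bound of Meilijson and N\'adas \cite{MN}, a greedy selection in the manner of Blackwell \cite{Blackwell}, and an irreducibility argument from the theory of the joint spectral radius \cite{Wirth}. The extremal solutions in Section \ref{sec:app} are of the type behind the $3/2$ theorem of Myshkis; see \cite{SB} for that literature.

\section{Problem Setup and Main Results}

We add a bias term $b_n$ to \eqref{eq:intro} and study
\begin{equation}\label{eq:main}
x^i_{n+1}=x^i_n+a(n)\big[h^i(x^1_{n-\tau_{i1}(n)},\ldots,x^D_{n-\tau_{iD}(n)})+b^i_n+M^i_{n+1}\big],\qquad n\ge1,
\end{equation}
with $\tau_{ij}(n)\in\{0,\ldots,n-1\}$. The norm is $\norm{x}=\max_i|x^i|$, where $|\cdot|$ is Euclidean. We write
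\[
t(n)=\sum_{1\le k<n}a(k),\qquad X_n=1\vee\max_{k\le n}\norm{x_k},\qquad X_\infty=\sup_nX_n .
\]
The conditions on the drift are those of \cite{BM,RRK}.

\begin{assumption}\label{asm:h}
The map $h$ is $L$-Lipschitz, and $h(cx)/c\to h_\infty(x)$ for every $x$ as $c\to\infty$. The origin is globally asymptotically stable for $\dot y=h_\infty(y)$.
\end{assumption}

We use the following standard consequences. The map $h_\infty$ is $L$-Lipschitz and positively homogeneous, and $\mu:=\min_{\norm x=1}\norm{h_\infty(x)}>0$. The convergence is locally uniform, so $\norm{h(x)-h_\infty(x)}=o(\norm x)$ as $\norm x\to\infty$. The flow $\phi_t$ of $h_\infty$ tends to zero uniformly on the unit ball.

\begin{assumption}\label{asm:noise}
The sequences $x_n$, $b_n$, $M_n$ and $\tau_{ij}(n)$ are adapted to a filtration $(\cF_n)$. There are constants $r>1$, $K\ge0$ and a deterministic sequence $\delta_n\to0$ such that $\E[\norm{x_1}^r]<\infty$ and
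\[
\E[M_{n+1}\mid\cF_n]=0,\qquad\E[\norm{M_{n+1}}^r\mid\cF_n]\le K^rX_n^r,\qquad\norm{b_n}\le\delta_nX_n .
\]
\end{assumption}

\begin{assumption}\label{asm:delay}
There is a random variable $\bt$ on the non-negative integers with $\P(\tau_{ij}(n)>m)\le\P(\bt>m)$ for all $i,j,n,m$.
\end{assumption}

\begin{assumption}\label{asm:step}
The stepsizes are non-increasing and $a(n)\sim\alpha n^{-1/q}$, where $\alpha>0$ and $1\le q<\min\{r,1+r/2\}$.
\end{assumption}

We treat two delay models at once. In the \emph{AoI model}, each sequence $n-\tau_{ij}(n)$ is non-decreasing, which is the unit growth property of \cite{RRK}. In the \emph{general model} there is no such restriction. Fix either model. All statements below hold in it, with $\lambda$ and $\Gamma$ defined for that model.

\begin{remark}
The hypotheses of \cite[Theorem 1]{RRK} imply ours in the AoI model, with $r=2$, $b_n=0$ and $\bt$ rounded up to an integer.
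\end{remark}

\subsection{Delay Growth Rates}

\begin{definition}
Let $0<\rho\le\infty$. A \emph{$\rho$-schedule} is a family of Borel functions $\sigma_{ij}:[0,\infty)\to\R$ with $t-\rho\le\sigma_{ij}(t)\le t$. In the AoI model they must also be non-decreasing. Let $G_\sigma y(t)$ be the vector with blocks
\[
h^i_\infty\big(y^1(\sigma_{i1}(t)),\ldots,y^D(\sigma_{iD}(t))\big).
\]
A \emph{$\rho$-solution} is a function $y:\R\to\R^d$ whose \emph{history} $y|_{(-\infty,0]}$ is bounded and Borel, and which satisfies $y(t)=y(0)+\int_0^tG_\sigma y$ for $t\ge0$ and some $\rho$-schedule $\sigma$.
\end{definition}

We have $G_\sigma0=0$ and $\norm{G_\sigma y(t)-G_\sigma z(t)}\le L\sup_{u\le t}\norm{y(u)-z(u)}$. By Picard iteration, a schedule and a history therefore determine exactly one solution.

Let $\Psi(\rho,T)$ be the supremum of $\max_{0\le t\le T}\norm{y(t)}$ over all $\rho$-solutions with history bounded by $1$. Gronwall's inequality gives $1\le\Psi(\rho,T)\le e^{LT}$. A time shift and homogeneity give $\Psi(\rho,T+T')\le\Psi(\rho,T)\Psi(\rho,T')$. By Fekete's lemma, the \emph{delay growth rate}
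\begin{equation}\label{eq:lambda}
\lambda(\rho):=\lim_{T\to\infty}\frac{\log\Psi(\rho,T)}T=\inf_{T>0}\frac{\log\Psi(\rho,T)}T\in[0,L]
\end{equation}
exists. It is non-decreasing in $\rho$. Short delays preserve stability, as the next lemma shows; its proof is in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:small}
There are $\rho_0\in(0,1]$, $C_0\ge1$ and $\omega>0$ such that every $\rho_0$-solution satisfies $\norm{y(t)}\le C_0e^{-\omega t}\sup_{-\rho_0\le u\le0}\norm{y(u)}$ for all $t\ge0$.
\end{lemma}

Long delays can always destroy stability. Holding all $\sigma_{ij}$ at $0$ gives $y(t)=y(0)+th_\infty(y(0))$, so that
\begin{equation}\label{eq:hold}
\norm{y(5/\mu)}\ge4\norm{y(0)} .
\end{equation}
Repeating this schedule shows that $\lambda(5/\mu)>0$. Since also $\lambda=0$ on $(0,\rho_0]$ and $\lambda\le L$, the constant in \eqref{eq:Gamma} satisfies $0<\Gamma<\infty$.

\subsection{Main Results}

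Call $\Phi:[0,\infty)\to[0,\infty)$ a \emph{test function} if it is convex and non-decreasing with $\Phi(0)=0$. We set $\Phi(\infty)=\sup\Phi$.

\begin{theorem}[Quantitative distributed BMT]\label{thm:main}
Let Assumptions \ref{asm:h}--\ref{asm:step} hold and let $\gamma>\Gamma$. There are random variables $Z\ge1$ and $W\in[0,\infty]$, with $W$ a function of the delays alone, such that
\[
X_\infty\le Ze^W,\qquad\E[Z^r\mid\cF_1]\le CX_1^r,\qquad\E[\Phi(W)]\le C\,\E[\Phi(\gamma\ell(\bt))]
\]
for every test function $\Phi$. The constant $C$ does not depend on $\Phi$, $x_1$, $\bt$ or the delays.
\end{theorem}

\begin{corollary}\label{cor:moments}
Let Assumptions \ref{asm:h}--\ref{asm:step} hold and let $p,s>0$.
\begin{enumerate}
\item If $s\ge1$ and $\E[\ell(\bt)^s]<\infty$, then $\E[(\log X_\infty)^s]<\infty$.
\item If $\E[e^{p\ell(\bt)}]<\infty$ and $1/s>1/r+\Gamma/p$, then $\E[X_\infty^s]<\infty$.
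\item Suppose that $x_1$ is deterministic and all delays are $\cF_1$-measurable. If $\E[e^{p\ell(\bt)}]<\infty$, $s\le r$ and $s<p/\Gamma$, then $\E[X_\infty^s]<\infty$.
\end{enumerate}
\end{corollary}

Part 3 covers delays that are generated independently of the samples. For $q=1$, the condition $\E[e^{p\ell(\bt)}]<\infty$ simply means $\E[\bt^p]<\infty$.

\begin{corollary}\label{cor:conv}
Let Assumptions \ref{asm:h}--\ref{asm:step} hold and $\E[\ell(\bt)]<\infty$. Almost surely, the limit set of $(x_n)$ is a compact connected internally chain transitive set of $\dot x=h(x)$. If this ODE has a globally asymptotically stable equilibrium $x^*$, then $x_n\to x^*$ almost surely, and $\E[\sup_{k\ge n}\norm{x_k-x^*}^s]\to0$ whenever $\E[X_\infty^s]<\infty$.
\end{corollary}

The converse requires two definitions.

\begin{definition}
A number $\gamma>0$ is \emph{realizable} if there are $c_1,c_2>0$ and a sequence $\delta_n\to0$ with the following property. For every integer $m\ge0$ and every $x_1$ with $\norm{x_1}\ge c_2$, there are deterministic delays $\tau_{ij}(n)\le m$ and biases $\norm{b_n}\le\delta_nX_n$ for which \eqref{eq:main}, with zero noise, satisfies
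\[
\norm{x_N}\ge c_1e^{\gamma\ell(m)}\norm{x_1}\qquad\text{for some }N.
\]
It is \emph{realizable without bias} if one can take $\delta_n=0$ for all $n$.
\end{definition}

\begin{definition}
Let $h_\infty(x)=Ax$, and let $A_{ij}$ be the $d\times d$ matrix obtained from $A$ by setting all blocks except the $(i,j)$-th to zero. We call $h_\infty$ \emph{irreducible} if $\{0\}$ and $\R^d$ are the only subspaces invariant under all $A_{ij}$.
\end{definition}

If every agent holds one coordinate, irreducibility holds whenever the directed graph of the non-zero entries of $A$ is strongly connected. It always holds for $d=1$.

\begin{theorem}[Converse]\label{thm:converse}
Let Assumptions \ref{asm:h} and \ref{asm:step} hold.
\begin{enumerate}
\item Every $\gamma\in(0,\Gamma)$ is realizable.
\item Some $\gamma>0$ is realizable without bias.
\item If $h_\infty$ is linear and irreducible, every $\gamma\in(0,\Gamma)$ is realizable without bias.
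\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $\gamma$ be realizable and $p,s>0$. Each of the following occurs for a noise-free iteration with the given drift and stepsizes that satisfies Assumptions \ref{asm:h}--\ref{asm:step} and has $\cF_1$-measurable delays.
\begin{enumerate}
\item For any prescribed law of $\bt$, we have $\log X_\infty\ge\gamma\ell(\bt)-C$ with a constant $C$.
\item If $1/s<1/r+\gamma/p$, we have $\E[e^{p\ell(\bt)}]<\infty$ and $\sup_n\E[\norm{x_n}^s]=\infty$.
\item If $s>p/\gamma$, the conclusion of part 2 holds with deterministic $x_1$.
\end{enumerate}
If $\gamma$ is realizable without bias, these iterations have $b_n=0$.
\end{corollary}

Thus the delay conditions in all three parts of Corollary \ref{cor:moments} are sharp. Moreover, take $1<q<2$, any drift satisfying Assumption \ref{asm:h}, and any $s>0$. Then $\E[\norm{x_n}^s]$ can be unbounded under the hypotheses of \cite{RRK}, even if $\bt$ has moments of all orders.

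\begin{remark}
We do not decide the boundary cases $1/s=1/r+\Gamma/p$ and $s=p/\Gamma$. For nonlinear or reducible $h_\infty$, we also leave open whether the assumption $b_n=0$ permits a positive constant smaller than $\Gamma$. Our examples use delays that are strongly dependent in time and may have $\tau_{ii}(n)>0$. Both are allowed in \cite{RRK}.
\end{remark}

\subsection{Stability Analysis Outline}

\emph{Upper bound.} We cut the time axis into blocks of ODE length about $T$ and follow the running maximum of the iterates. Suppose that the noise in a block is small and that nearly all delays in it span at most $\rho$ units of ODE time. Then the rescaled iterates are close to a $\rho$-solution, so the running maximum grows by little more than $e^{\lambda(\rho)T}$. If this happens with $\rho=\rho_0$ in two consecutive blocks, it does not grow at all in the second. Blocks with large noise make up the factor $Z$, and blocks with long delays make up $e^W$. Up to a constant factor, the worst case for $W$ is that all delays are driven by a single copy of $\bt$. A delay of $m$ steps at time $n$ spans ODE time about $\rho=ma(n)$, and this change of variables produces \eqref{eq:Gamma}.

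\emph{Lower bound.} We build rounds of bounded ODE length that amplify every large starting vector at a rate close to $\lambda(\rho)$. We then concatenate rounds, lowering $\rho$ as the stepsize decays so that the delays never exceed $m$.

\section{Stability Analysis}

Fix $\gamma>\Gamma$. For $0<\rho<\infty$, let $\vartheta(\rho)=\alpha$ if $q=1$ and $\vartheta(\rho)=q\alpha^q\int_\rho^\infty u^{-q}du$ if $q>1$. With $\rho_0$ from Lemma \ref{lem:small}, choose $\rho_0<\rho_1<\cdots<\rho_J=\infty$ and $\varepsilon>0$ such that the numbers $\Lambda_0=0$ and $\Lambda_j=\lambda(\rho_j)+\varepsilon$, $1\le j\le J$, satisfy
\begin{equation}\label{eq:grid}
\sum_{j=0}^{J-1}(\Lambda_{j+1}-\Lambda_j)\vartheta(\rho_j)<\gamma .
\end{equation}
For $q=1$ this is possible with $J=1$. For $q>1$ the left side equals $q\alpha^q\sum_{j=1}^J\Lambda_j\int_{\rho_{j-1}}^{\rho_j}u^{-q}du$. It can be made arbitrarily close to $\Gamma$, because $\lambda$ is bounded, monotone and zero on $(0,\rho_0]$.

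By \eqref{eq:lambda}, we can fix $T\ge3$ such that
\begin{equation}\label{eq:T}
C_0e^{-\omega(T-2)}\le\frac1{4C_0},\qquad(C_0+1)(\Psi(\rho_j,T)+1)\le e^{\Lambda_j(T-1)}\quad(1\le j\le J).
\end{equation}
Put
\[
B=e^{(L+1)T},\qquad C_1=(1+2BT+6BL)e^{LT},\qquad\eta=\frac1{4C_0C_1}.
\]
Choose $c_0\ge1$ with $\norm{h(x)-h_\infty(x)}\le\frac\eta2(c_0\vee\norm x)$ for all $x$, and let $S_n=c_0\vee X_n$. Choose $n_0$ with $a(n)\le\eta$ and $\delta_n\le\eta/2$ for $n\ge n_0$. For these $n$,
\begin{equation}\label{eq:rewritten}
x^i_{n+1}=x^i_n+a(n)\big[h_\infty^i(x^1_{n-\tau_{i1}(n)},\ldots,x^D_{n-\tau_{iD}(n)})+u^i_n+M^i_{n+1}\big],\qquad\norm{u_n}\le\eta S_n .
\end{equation}

Let $n_{k+1}$ be the largest $n$ with $t(n)\le t(n_k)+T$. The $k$-th block is $I_k=\{n_k,\ldots,n_{k+1}-1\}$, and its length $T_k=t(n_{k+1})-t(n_k)$ lies in $[T-1,T]$. Define
\[
R_k=\frac{S_{n_{k+1}}}{S_{n_k}},\qquad\nu_k=\frac1{S_{n_k}}\max_{n\in I_k}\Big\lVert\sum_{l=n_k}^na(l)M_{l+1}\Big\rVert .
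\]
For $n_k\le n\le n_{k+1}$, equation \eqref{eq:rewritten} gives $S_n\le(1+\nu_k)S_{n_k}+(L+1)\sum_{l=n_k}^{n-1}a(l)S_l$. The discrete Gronwall inequality then yields, for arbitrary delays,
\begin{equation}\label{eq:crude}
R_k\le B(1+\nu_k).
\end{equation}

\subsection{Moments of the rescaled martingale noise}

\begin{lemma}\label{lem:noise}
If $n_0$ is large enough, there are deterministic $\pi_k$ with $\sum_k\pi_k\le1$ and $\E[\nu_k^r\mid\cF_{n_k}]\le\pi_k$.
\end{lemma}

\begin{proof}
One step of \eqref{eq:main} gives
\begin{equation}\label{eq:onestep}
\E[S_{n+1}^r\mid\cF_n]\le C'S_n^r
\end{equation}
for a constant $C'$. Hence all moments below are finite. Write $\E_k=\E[\,\cdot\mid\cF_{n_k}]$, $\bar r=\min\{r,2\}$ and $\epsilon_k=(\sum_{l\in I_k}a(l)^{\bar r})^{r/\bar r}$.

For $l\in I_k$, Assumption \ref{asm:noise} gives $\E_k[\norm{M_{l+1}}^r]\le K^rS_{n_k}^r\E_k[R_k^r]$. Lemma \ref{lem:BDG} in Appendix \ref{app:background} and \eqref{eq:crude} therefore imply
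\[
\E_k[\nu_k^r]\le C_2\epsilon_k(1+\E_k[\nu_k^r]),
\]
with $C_2$ independent of $n_0$. If $r\le2$, then $\epsilon_k=\sum_{l\in I_k}a(l)^r$. If $r>2$, H\"older's inequality gives $\epsilon_k\le T^{r/2-1}\sum_{l\in I_k}a(l)^{1+r/2}$. By Assumption \ref{asm:step}, we thus have $C_2\sum_k\epsilon_k\le1/2$ for large $n_0$. The claim follows with $\pi_k=2C_2\epsilon_k$.
\end{proof}

We fix such an $n_0$. All constants chosen so far are deterministic and do not depend on $x_1$, $\bt$ or the delays.

\subsection{Growth of the rescaled trajectory}

Call step $n$ \emph{$\rho$-late} if $t(n+1)-t(n-\tau_{ij}(n))>\rho$ for some $i,j$. The \emph{level} $j_k$ of block $k$ is the least $j$ such that
\[
\sum_{n\in I_k}a(n)\one\{n\text{ is $\rho_j$-late}\}\le\eta .
\]
It exists because $\rho_J=\infty$, and it depends only on the delays. A block is \emph{quiet} if $\nu_k\le\eta$. It is \emph{good} if it is quiet and has level $0$.

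\begin{lemma}\label{lem:block}
The following statements hold on every sample path.
\begin{enumerate}
\item If block $k$ is quiet and $j_k\ge1$, then $(C_0+1)R_k\le e^{\Lambda_{j_k}T_k}$.
\item If block $k$ is good, then $R_k\le C_0+1$.
\item If blocks $k-1$ and $k$ are good, then $R_k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let block $k$ be quiet. Put $\rho=\rho_{j_k}$ and $\hat t_n=t(n)-t(n_k)$. Define $\hat x(t)=x_n/S_{n_k}$ on $[\hat t_n,\hat t_{n+1})$, and $\hat x(t)=x_1/S_{n_k}$ for $t<\hat t_1$. Then $\norm{\hat x}\le1$ on $(-\infty,0]$. By \eqref{eq:crude}, $\norm{\hat x}\le2B$ on $[0,T_k]$.

Set $\sigma_{ij}(t)=t$ for $t\ge T_k$, and
\[
\sigma_{ij}(t)=\max\{\hat t_{n-\tau_{ij}(n)},\,t-\rho\}\qquad\text{for }t\in[\hat t_n,\hat t_{n+1}),\ n\in I_k .
\]
This is a $\rho$-schedule in either delay model. Unless $n$ is $\rho$-late, the maximum equals its first entry. By \eqref{eq:rewritten} and homogeneity, for $0\le t\le T_k$,
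\[
\Big\lVert\hat x(t)-\hat x(0)-\int_0^tG_\sigma\hat x\Big\rVert\le\eta+2BT\eta+4BL\eta+2BL\eta .
\]
The four terms bound the noise, the errors $u_n$, the late steps and the last incomplete step. Let $y$ be the solution with schedule $\sigma$ and the same history as $\hat x$. Gronwall's inequality, applied to $\sup_{u\le t}\norm{\hat x(u)-y(u)}$, gives
\begin{equation}\label{eq:track}
\norm{\hat x(t)-y(t)}\le C_1\eta=\frac1{4C_0},\qquad0\le t\le T_k .
\end{equation}
Hence $R_k\le\Psi(\rho,T)+1$. Part 1 now follows from \eqref{eq:T}, and part 2 from Lemma \ref{lem:small}.

For part 3, apply Lemma \ref{lem:small}, \eqref{eq:T} and \eqref{eq:track} to block $k-1$. They bound its rescaled trajectory by $1/(2C_0)$ on $[T_{k-1}-1,T_{k-1}]$. Since $S_{n_k}\ge S_{n_{k-1}}$, the rescaled trajectory $\hat x$ of block $k$ has the same bound on $[-1,0]$. Lemma \ref{lem:small} now gives $\norm{y(t)}\le1/2$ for $t\ge0$. By \eqref{eq:track}, $\norm{\hat x}\le3/4$ on $[0,T_k]$, so the running maximum does not change.
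\end{proof}

\subsection{Stability Theorem}

It remains to estimate the levels. We first bound the probability that a step is late.

\begin{lemma}\label{lem:late}
For $0<\rho<\infty$, let $N_\rho(m)=m+\#\{l\ge1:(m+1)a(l)>\rho\}$. Then
\[
\P(n\text{ is $\rho$-late})\le D^2\,\P(N_\rho(\bt)\ge n),
\]
and $t(N_\rho(m))\sim\vartheta(\rho)\ell(m)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
If the delay $m=\tau_{ij}(n)$ makes step $n$ late, then $(m+1)a(n-m)>\rho$. Since $a$ is non-increasing, this gives $n\le N_\rho(m)$. The function $N_\rho$ is increasing, so the first claim follows from Assumption \ref{asm:delay} and a union bound.

For the second claim, $N_\rho(m)\sim m+(\alpha m/\rho)^q$. Moreover, $t(n)\sim\alpha\log n$ if $q=1$, and $t(n)\sim\frac{\alpha q}{q-1}n^{1-1/q}$ if $q>1$. Substitution gives the result.
\end{proof}

The next lemma turns marginal bounds into a bound on a sum. Its case $\kappa=1$ is the classical convex ordering bound; see \cite{MN}.

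\begin{lemma}\label{lem:convex}
Let $(E_i)$ and $(E_i')$ be countable families of events with $\P(E_i)\le\kappa\P(E_i')$. Suppose that the $E_i'$ are totally ordered by inclusion. For all $w_i\ge0$ and every test function $\Phi$,
\[
\E\Big[\Phi\Big(\sum_iw_i\one_{E_i}\Big)\Big]\le\kappa\,\E\Big[\Phi\Big(\sum_iw_i\one_{E_i'}\Big)\Big].
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may take a finite family with $E_1'\supset E_2'\supset\cdots$. Put $v_0=0$ and $v_i=w_1+\cdots+w_i$. The increment $\Phi(v+w_i)-\Phi(v)$ is non-decreasing in $v$. Adding the terms one at a time therefore gives
\[
\Phi\Big(\sum_iw_i\one_{E_i}\Big)\le\sum_i\big(\Phi(v_i)-\Phi(v_{i-1})\big)\one_{E_i}.
\]
For the nested events $E_i'$ the same relation holds with equality. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:block}, a good block has $R_k\le C_0+1$. It has $R_k=1$ unless $k=0$ or its predecessor is not good. Charging the factor $C_0+1$ to that predecessor gives
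\[
X_\infty\le S_{n_0}\prod_kR_k\le(C_0+1)S_{n_0}\prod_{k\text{ not good}}(C_0+1)R_k .
\]
A quiet block contributes at most $e^{\Lambda_{j_k}T_k}$ to the last product. By \eqref{eq:crude}, any other block contributes at most $C_3\nu_k$, where $C_3=(C_0+1)B(1+1/\eta)$. Thus $X_\infty\le Z_0e^{W_0}$ with
\[
Z_0=(C_0+1)S_{n_0}\prod_k(1\vee C_3\nu_k),\qquad W_0=\sum_k\Lambda_{j_k}T_k .
\]

\emph{The noise factor.} The variable $\nu_k$ is $\cF_{n_{k+1}}$-measurable, and Lemma \ref{lem:noise} gives
\[
\E[(1\vee C_3\nu_k)^r\mid\cF_{n_k}]\le1+C_3^r\pi_k .
\]
Successive conditioning and monotone convergence yield $\E[Z_0^r\mid\cF_{n_0}]\le(C_0+1)^r\exp(C_3^r)S_{n_0}^r$. By \eqref{eq:onestep}, $\E[Z_0^r\mid\cF_1]$ is at most a constant times $X_1^r$.

\emph{The delay factor.} We compare the two sums
\begin{align*}
W_0&=\sum_{j<J}\sum_k(\Lambda_{j+1}-\Lambda_j)T_k\one\{j_k>j\},\\
\overline W&:=\sum_{j<J}\sum_k(\Lambda_{j+1}-\Lambda_j)T_k\one\{N_{\rho_j}(\bt)\ge n_k\}.
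\end{align*}
Markov's inequality and Lemma \ref{lem:late} give $\P(j_k>j)\le\kappa\P(N_{\rho_j}(\bt)\ge n_k)$ with $\kappa=D^2T/\eta$. Each event in $\overline W$ has the form $\{\bt\ge m\}$, so these events are totally ordered. By Lemma \ref{lem:late} and \eqref{eq:grid}, there is a constant $C_4\ge0$ with
\[
\overline W\le\sum_{j<J}(\Lambda_{j+1}-\Lambda_j)\big(t(N_{\rho_j}(\bt))+T\big)\le\gamma\ell(\bt)+C_4 .
\]
Set $W=(W_0-C_4)^+$ and $Z=e^{C_4}Z_0$. Lemma \ref{lem:convex}, applied to the test function $\Phi((\cdot-C_4)^+)$, gives $\E[\Phi(W)]\le\kappa\E[\Phi(\gamma\ell(\bt))]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
For part 1, use $\log X_\infty\le\log Z+W$ and $\Phi(w)=w^s$.

For part 2, define $\gamma>\Gamma$ by $1/s=1/r+\gamma/p$. The test function $e^{pw/\gamma}-1$ shows that $e^W$ has a finite moment of order $p/\gamma$. H\"older's inequality completes the argument.

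For part 3, take $\gamma=p/s>\Gamma$, so that $\E[e^{sW}]<\infty$. Since $W$ is $\cF_1$-measurable, $\E[X_\infty^s]\le\E[e^{sW}\E[Z^s\mid\cF_1]]$. The inner expectation is bounded by a constant because $s\le r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conv}]
Almost surely, $S:=\sup_nS_n<\infty$ by Corollary \ref{cor:moments}, and $\nu_k\to0$ by Lemma \ref{lem:noise}. By Lemma \ref{lem:late}, the sum $\sum_na(n)\one\{n\text{ is $\rho$-late}\}$ has expectation at most $D^2\E[t(N_\rho(\bt)+1)]<\infty$. Hence it is almost surely finite for all rational $\rho\in(0,1)$. Fix a sample path with these three properties.

Let $e_n$ be the delayed drift in \eqref{eq:main} minus $h(x_n)$. We always have $\norm{e_n}\le2LS$. If $n\in I_k$, $k\ge1$, is not $\rho$-late, it only reads indices in $I_{k-1}\cup I_k$. In that case \eqref{eq:rewritten} gives
\[
\norm{e_n}\le LS\big((L+1)\rho+2\nu_{k-1}+2\nu_k\big).
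\]
Letting $k\to\infty$ and then $\rho\to0$ shows that $\sum_{n\in I_k}a(n)\norm{e_n}\to0$.

A time window of fixed length meets a bounded number of blocks. Thus $U_{n+1}=e_n+b_n+M_{n+1}$ satisfies the hypothesis of Lemma \ref{lem:benaim}, which proves the first claim. A globally asymptotically stable equilibrium is the only non-empty compact invariant set, which proves the second. The last claim follows by dominated convergence.
\end{proof}

\subsection{A converse to the Stability Theorem}

The constants of this subsection are chosen independently of those above. Call a schedule \emph{fresh} if all $\sigma_{ij}\ge0$. Its solutions depend on the history only through $y(0)$, so fresh schedules can be concatenated in either delay model.

\begin{definition}\label{def:att}
Let $\delta\in[0,1]$. A rate $\beta>0$ is \emph{$(\rho,\delta)$-attainable} if there is $T_*$ with the following property. For every unit vector $\xi$ there are a fresh $\rho$-schedule $\sigma$, a Borel function $v$ with $\norm{v(t)}\le\delta$ and a time $T\le T_*$ such that the solution of
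\[
\dot y=G_\sigma y+v,\qquad y(0)=\xi,
\]
satisfies $\norm{y(T)}\ge2e^{\beta T}$.
\end{definition}

\begin{lemma}\label{lem:att}
Let Assumption \ref{asm:h} hold.
\begin{enumerate}
\item If $0<\beta<\lambda(\rho)$, then $\beta$ is $(\rho,\delta)$-attainable for every $\delta\in(0,1]$.
\item The rate $(\mu/5)\log2$ is $(\rho,0)$-attainable for every $\rho\ge5/\mu$.
\item If $h_\infty$ is linear and irreducible and $0<\beta<\lambda(\rho)$, then $\beta$ is $(\rho+\varepsilon,0)$-attainable for every $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 2 is \eqref{eq:hold}, and part 3 is proved in Appendix \ref{app:proofs}.

For part 1, put $\kappa=\delta/(2L+2)$. Choose $T_1$ with $\norm{\phi_{T_1}(\xi)}\le\kappa$ for all unit vectors $\xi$, and then $T_2$ with $\kappa e^{\lambda(\rho)T_2}\ge4e^{\beta(T_1+1+T_2)}$. By \eqref{eq:lambda}, some $\rho$-solution $\tilde y$ with history bounded by $1$ reaches norm $\frac12e^{\lambda(\rho)T_2}$ on $[0,T_2]$. Let $\tilde\sigma$ be its schedule.

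We define $y$ in three phases. On $[0,T_1]$ it equals $\phi_t(\xi)$. On $[T_1,T_1+1]$ it moves linearly to $\kappa\tilde y(0)$. In both phases $\sigma_{ij}(t)=t$. In the last phase we set, for $t\ge0$,
\[
y(T_1+1+t)=\kappa\tilde y(t),\qquad\sigma_{ij}(T_1+1+t)=T_1+1+\tilde\sigma_{ij}(t)^+ .
\]
This is a fresh $\rho$-schedule. The defect $v=\dot y-G_\sigma y$ vanishes in the first phase and is at most $(2+L)\kappa$ in the second. In the third, a reading of the history of $\kappa\tilde y$ is replaced by $\kappa\tilde y(0)$, so the defect is at most $2L\kappa$. Hence $\norm v\le\delta$, and $T_*=T_1+1+T_2$ has the required property.
\end{proof}

We now transfer an attainable rate to the iteration. We call the resulting stretch of steps a \emph{round}.

\begin{lemma}\label{lem:round}
Let $\beta$ be $(\rho,\delta)$-attainable. There are $n_*,c_*,T^*$ with the following property. Whenever $n'\ge n_*$ and $c:=\norm{x_{n'}}\ge c_*$, the noise-free iteration \eqref{eq:main} can be continued to an index $n''>n'$ such that
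\[
t(n'')-t(n')\le T^*,\qquad\norm{x_{n''}}\ge ce^{\beta(t(n'')-t(n'))}.
\]
The continuation has $\norm{b_n}\le\delta c$, $n-\tau_{ij}(n)\ge n'$ and $a(n)\tau_{ij}(n)\le\rho$. In the AoI model, $n-\tau_{ij}(n)$ is non-decreasing.
\end{lemma}

\begin{proof}
Take $y,\sigma,v,T$ from Definition \ref{def:att} for $\xi=x_{n'}/c$. Put $f=G_\sigma y+v$ and $T^*=T_*+1$. On $[0,T^*]$, both $\norm y$ and $\norm f$ are bounded by a constant $V$ that depends only on $L$ and $T^*$. Let $\bar a=a(n')$, which we may assume to be at most $1$. Put $\hat t_n=t(n)-t(n')$, and let $n''$ be the first index with $\hat t_{n''}\ge T$. Then $\hat t_{n''}\le T+\bar a\le T^*$.

Since $f$ is only measurable, we select sample points $\theta^i_n\in[\hat t_n,\hat t_{n+1})$ recursively. Given the quadrature error
\[
w^i_n=\sum_{l=n'}^{n-1}a(l)f^i(\theta^i_l)-\int_0^{\hat t_n}f^i,
\]
choose $\theta^i_n$ so that $\langle w^i_n,f^i(\theta^i_n)\rangle$ is at most the average of $\langle w^i_n,f^i\rangle$ over $[\hat t_n,\hat t_{n+1})$. Then $|w^i_{n+1}|^2\le|w^i_n|^2+4V^2a(n)^2$. Hence $\norm{w_n}\le2V\sqrt{\bar aT^*}$ for $n\le n''$.

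Set $b^i_n=cv^i(\theta^i_n)$. Let $n-\tau_{ij}(n)$ be the least $k\ge n'$ with $\hat t_k\ge\min\{\sigma_{ij}(\theta^i_n),\hat t_n\}$. This index satisfies
\[
k\le n,\qquad|\hat t_k-\sigma_{ij}(\theta^i_n)|\le\bar a,\qquad a(n)\tau_{ij}(n)\le\hat t_n-\hat t_k\le\rho .
\]
It is non-decreasing in $n$ if $\sigma_{ij}$ is non-decreasing.

Put $\Delta_n=\max_{n'\le k\le n}\norm{x_k/c-y(\hat t_k)}$ and $\epsilon(c)=\sup_{\norm z\le V}\norm{h(cz)/c-h_\infty(z)}$. Subtracting the integral equation for $y$ from the iteration gives
\[
\Delta_n\le2V\sqrt{\bar aT^*}+\sum_{l=n'}^{n-1}a(l)\big(L\Delta_l+LV\bar a+\epsilon(c)\big),\qquad n\le n''.
\]
By Gronwall's inequality we can choose $n_*$ and $c_*$, independently of $\xi$, such that $\Delta_{n''}+V\bar a\le1/2$ and $e^{\beta\bar a}\le3/2$. Then
\[
\norm{x_{n''}}/c\ge2e^{\beta T}-\tfrac12\ge\tfrac32e^{\beta T}\ge e^{\beta\hat t_{n''}}.\qedhere
\]
\end{proof}

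\begin{proof}[Proof of Theorem \ref{thm:converse}]
In part 1 let $\delta\in(0,1]$, and in parts 2 and 3 let $\delta=0$. We first choose finitely many pairs $(\rho_j,\beta_j)$, not depending on $\delta$, such that $\beta_j$ is $(\rho_j,\delta)$-attainable.

For $q=1$ we take $J=1$, $\rho_1=\infty$ and $\gamma':=\alpha\beta_1>\gamma$, and we put $\bar n_1(m)=m$. For $q>1$ we take $\rho_1<\cdots<\rho_J<\rho_{J+1}=\infty$ with
\[
\gamma':=q\alpha^q\sum_{j=1}^J\beta_j\int_{\rho_j}^{\rho_{j+1}}u^{-q}du>\gamma,
\]
and we put $\bar n_j(m)=\#\{n:ma(n)\ge\rho_j\}$. In parts 1 and 3 such a choice exists by Lemma \ref{lem:att}. For $q>1$ one uses a lower Riemann sum for \eqref{eq:Gamma}, with the nodes moved slightly to the right in part 3. In part 2 a single pair suffices if $\gamma>0$ is small enough.

With $\bar n_{J+1}=0$, the asymptotics of $t(n)$ give, in both cases,
\begin{equation}\label{eq:gain}
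\sum_{j=1}^J\beta_j\big(t(\bar n_j)-t(\bar n_{j+1})\big)\sim\gamma'\ell(m)\qquad(m\to\infty).
\end{equation}
A round for $(\rho_j,\beta_j)$ that ends by $\bar n_j$ has delays at most $m$. For $q=1$ this holds because $\tau_{ij}(n)<n$. For $q>1$ it follows from the delay bound in Lemma \ref{lem:round}.

Choose $c_2>0$ with $\norm{h(x)}\ge\mu\norm x/2$ for $\norm x\ge c_2$, and let $\norm{x_1}\ge c_2$. Take $n_*,c_*,T^*$ from Lemma \ref{lem:round}, common to all $j$. Let every agent read $x_1$ until time $n_*$, so that $x_{n_*}=x_1+t(n_*)h(x_1)$. After enlarging $n_*$, independently of $x_1$, we have $\norm{x_{n_*}}\ge c_*\vee\norm{x_1}$.

Let $m$ be so large that $m\ge n_*$ and $\bar n_J\ge n_*$. For $j=J,J-1,\ldots,1$ in turn, play rounds for $(\rho_j,\beta_j)$ as long as the current index $n'$ satisfies $t(n')+T^*\le t(\bar n_j)$. Every round increases the norm, so Lemma \ref{lem:round} remains applicable. After the last round, which ends at some $N\le\bar n_1$, use zero delays and zero bias. All delays are at most $m$ and belong to the chosen model, and $\norm{b_n}\le\delta X_n$.

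The rounds of type $j$ occupy ODE time at least $t(\bar n_j)-t(\bar n_{j+1})-T^*-t(n_*)$. By \eqref{eq:gain} there is therefore a threshold $m(\delta)$, independent of $x_1$, such that
\[
\norm{x_N}\ge e^{\gamma\ell(m)}\norm{x_1}\qquad\text{for }m\ge m(\delta).
\]
For the finitely many smaller $m$, use zero delays, zero bias, $N=1$ and a small $c_1$. This proves parts 2 and 3.

For part 1, choose $m_1<m_2<\cdots$ with $m_k\ge m(1/k)$. Use $\delta=1/k$ for $m_k\le m<m_{k+1}$, and treat $m<m_1$ as above. All resulting biases satisfy $\norm{b_n}\le\delta_nX_n$ with $\delta_n=\max\{1/k:\bar n_1(m_{k+1})\ge n\}$, and this sequence tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Draw $\bt$ at time $1$, and on $\{\bt=m\}$ use the delays and biases that realize $\gamma$ for $m$. Then $\tau_{ij}(n)\le\bt$. Part 1 follows by taking $\norm{x_1}=c_2$.

For part 2, let $\P(\bt=2^k)$ be proportional to $k^{-2}e^{-p\ell(2^k)}$, $k\ge1$. Let $x_1=c_2e^{p\ell(\bt)/r}\xi$ for a fixed unit vector $\xi$. Then $\E[e^{p\ell(\bt)}]$ and $\E[\norm{x_1}^r]$ are finite. If $N(k)$ is the index belonging to $m=2^k$, then for some $c>0$,
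\[
\E[\norm{x_{N(k)}}^s]\ge ck^{-2}\exp\big((sp/r+s\gamma-p)\ell(2^k)\big).
\]
The right side tends to infinity because $sp/r+s\gamma>p$. For part 3, take $x_1=c_2\xi$, which removes the term $sp/r$.
\end{proof}

\section{Application: Asynchronous SGD}\label{sec:app}

Consider the minimization of $\frac12(x-x^*)^\top H(x-x^*)$, where $H$ is symmetric and positive definite. A server applies stochastic gradients that were computed at outdated iterates:
\begin{equation}\label{eq:sgd}
x_{n+1}=x_n+a(n)\big[-H(x_{n-\tau(n)}-x^*)+M_{n+1}\big].
\end{equation}
This is \eqref{eq:main} with $D=1$ and $b_n=0$.

\begin{assumption}\label{asm:sgd}
Assumptions \ref{asm:noise}--\ref{asm:step} hold with $r=2$ and $q=1$. The initial value is deterministic, and all delays are $\cF_1$-measurable.
\end{assumption}

\begin{theorem}\label{thm:sgd}
Let $w_*=0.27846\ldots$ solve $we^{1+w}=1$, and put $p_*=2w_*\alpha\norm H$.
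\begin{enumerate}
\item If Assumption \ref{asm:sgd} holds and $\E[\bt^p]<\infty$ for some $p>p_*$, then $\E[\sup_n\norm{x_n}^2]<\infty$ and $\E[\norm{x_n-x^*}^2]\to0$.
\item Let $0<p<p_*$, and suppose that $x_1-x^*$ is not orthogonal to the top eigenspace of $H$. There are delays in the AoI model with $\E[\bt^p]<\infty$ such that $\limsup_n\E[\norm{x_n-x^*}^2]=\infty$ for every noise sequence satisfying Assumption \ref{asm:sgd}.
\end{enumerate}
\end{theorem}

\subsection{Discussions}

In both parts of Theorem \ref{thm:sgd}, $x_n\to x^*$ almost surely by Corollary \ref{cor:conv}. Almost sure convergence therefore does not distinguish the two regimes.

The classical condition for a mean-square error of order $1/n$ is that $2\alpha$ times the smallest eigenvalue of $H$ exceeds one. Under this condition, $p_*$ exceeds $w_*$ times the condition number of $H$. For condition number $100$, a finite delay moment of order $27$ does not guarantee a bounded mean-square error.

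\subsection{Proof of Theorem 3}

We need the delay growth rate of a scalar equation. The proof of the following lemma is in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:scalar}
Let $d=1$ and $h_\infty(x)=-x$. In both delay models, the delay growth rate is
\[
\lambda_1(\rho)=\sup_{v>0}\frac{\log^+g_\rho(v)}{1+v},\qquad g_\rho(v)=\int_0^v\min\{1,(\rho-u)^+\}\,du .
\]
\end{lemma}

In particular, $\lambda_1(\rho)=0$ exactly when $\rho\le3/2$, which is the constant of Myshkis. Differentiation gives $\lambda_1(\infty)=\max_v(\log v)/(1+v)=w_*$.

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
In an orthonormal eigenbasis of $H$, the equation $\dot y(t)=-Hy(\sigma(t))$ splits into scalar equations. By rescaling time, an eigenvalue $\zeta$ has growth rate $\zeta\lambda_1(\zeta\rho)$, which is non-decreasing in $\zeta$. Hence $\lambda(\rho)=\norm H\lambda_1(\norm H\rho)$ and $\Gamma=w_*\alpha\norm H=p_*/2$. Part 1 follows from part 3 of Corollary \ref{cor:moments} and Corollary \ref{cor:conv}, with $s=r=2$.

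For part 2, let $\xi$ be a unit top eigenvector with $\langle\xi,x_1-x^*\rangle\ne0$. The sequence $z_n=\E[\langle\xi,x_n-x^*\rangle\mid\cF_1]$ satisfies
\[
z_{n+1}=z_n-a(n)\norm Hz_{n-\tau(n)} .
\]
This scalar iteration is irreducible and has the same $\Gamma$. By Theorem \ref{thm:converse}, some $\gamma\in(p/2,\Gamma)$ is realizable for it without bias. Part 3 of Corollary \ref{cor:sharp} gives delays in the AoI model with $\E[\bt^p]<\infty$ and $\sup_n\E[z_n^2]=\infty$. By linearity, these delays work for every $z_1\ne0$. Finally, $\E[\norm{x_n-x^*}^2]\ge\E[z_n^2]$ by Jensen's inequality, and the left side is finite for each $n$.
\end{proof}

\appendices

\section{Background}\label{app:background}

\begin{lemma}[Burkholder's inequality {\cite[Chapter 2]{HH}}]\label{lem:BDG}
Let $r>1$ and $\bar r=\min\{r,2\}$. There is a constant $C_{r,d}$ such that every martingale difference sequence $(Y_l)$ in $\R^d$ satisfies
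\[
\E\Big[\max_n\Big\lVert\sum_{l\le n}Y_l\Big\rVert^r\Big]\le C_{r,d}\,\E\Big[\Big(\sum_l\norm{Y_l}^2\Big)^{r/2}\Big]\le C_{r,d}\Big(\sum_l\E[\norm{Y_l}^r]^{\bar r/r}\Big)^{r/\bar r}.
\]
The same holds conditionally on the initial $\sigma$-field.
\end{lemma}

The second inequality is subadditivity for $r\le2$ and Minkowski's inequality for $r>2$.

\begin{lemma}[{\cite[Proposition 4.1 and Theorem 5.7]{Benaim}}]\label{lem:benaim}
Let $h$ be Lipschitz, $a(n)\to0$ and $\sum_na(n)=\infty$. Suppose that the sequence $x_{n+1}=x_n+a(n)[h(x_n)+U_{n+1}]$ is bounded and that, for every $T>0$,
\[
\lim_{n\to\infty}\sup\Big\{\Big\lVert\sum_{l=n}^{n'-1}a(l)U_{l+1}\Big\rVert:0\le t(n')-t(n)\le T\Big\}=0 .
\]
Then its limit set is a compact connected invariant and internally chain transitive set of $\dot x=h(x)$.
\end{lemma}

\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:small}]
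Choose $T_0\ge1$ with $\norm{\phi_t(x)}\le\norm x/4$ for all $x$ and all $t\ge T_0-1$. Put $V=e^{LT_0}$, and choose $\rho_0\in(0,1]$ with $\rho_0L(2+LT_0)V^2\le1/4$.

Let $y$ be a $\rho_0$-solution bounded by $1$ on $[-\rho_0,0]$, the only part of its history that is read. On $[0,T_0]$ we have $\norm y\le V$ and $\norm{\dot y}\le LV$. Hence $\norm{\dot y(t)-h_\infty(y(t))}$ is at most $2LV$ for $t\le\rho_0$, and at most $L^2V\rho_0$ for $\rho_0<t\le T_0$. Gronwall's inequality gives $\norm{y(t)-\phi_t(y(0))}\le1/4$ on $[0,T_0]$. Thus $\norm y\le1/2$ on $[T_0-\rho_0,T_0]$. Shifting time and using homogeneity, we obtain the claim with $C_0=2V$ and $\omega=(\log2)/T_0$.
\end{proof}

\begin{proof}[Proof of part 3 of Lemma \ref{lem:att}]
Here $G_\sigma y(t)=\sum_{i,j}A_{ij}y(\sigma_{ij}(t))$, and $A$ is invertible by Assumption \ref{asm:h}. A fresh $(\rho+\varepsilon)$-schedule, run for a duration $T\ge0$, defines a matrix $P:y(0)\mapsto y(T)$. By concatenation, these matrices form a semigroup $\mathcal S$ containing the identity. Let $\Psi_0(T)$ be the supremum of $\norm P$ over durations at most $T$.

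\emph{Step 1: fresh schedules grow at rate at least $\lambda(\rho)$.} Let $y$ be a $\rho$-solution with schedule $\sigma$ and history bounded by $1$. For $u\ge0$, define $U(t,u)=0$ for $t<u$ and
\[
U(t,u)=I+\int_u^t\sum_{i,j}A_{ij}U(\sigma_{ij}(v),u)\,dv,\qquad t\ge u .
\]
Picard iteration shows that $U$ is well defined, locally bounded and jointly Borel. By Fubini's theorem and uniqueness of solutions,
\begin{equation}\label{eq:voc}
y(t)=U(t,0)y(0)+\int_0^tU(t,u)f(u)\,du,
\end{equation}
where $f(u)=\sum_{i,j}\one\{\sigma_{ij}(u)<0\}A_{ij}y(\sigma_{ij}(u))$ has norm at most $L$.

We express $U$ as a difference of two fresh solutions. Fix $u$ and $\xi$. For $\theta\in\{0,\varepsilon\}$, let $y_\theta$ start at $\xi$ and use the schedule $\sigma^\theta$ that equals $0$ on $[0,\theta)$ and, for $t\ge u$, is given by
\[
\sigma^\theta_{ij}(\theta+t-u)=\begin{cases}0,&\sigma_{ij}(t)<u,\\ \theta+\sigma_{ij}(t)-u,&\sigma_{ij}(t)\ge u.\end{cases}
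\]
The first case occurs only for $t-u<\rho$, so this is a fresh $(\rho+\varepsilon)$-schedule. It is non-decreasing if $\sigma$ is.

Put $z(t)=y_\varepsilon(\varepsilon+t-u)-y_0(t-u)$ for $t\ge u$. Then $z(u)=\varepsilon A\xi$. When $\sigma_{ij}(t)<u$, both solutions read $\xi$ and the corresponding terms cancel. Thus
\[
\dot z(t)=\sum_{i,j}\one\{\sigma_{ij}(t)\ge u\}A_{ij}z(\sigma_{ij}(t)),
\]
which means that $z(t)=U(t,u)\varepsilon A\xi$. It follows that $\norm{U(t,u)}\le2\norm{(\varepsilon A)^{-1}}\Psi_0(T+\varepsilon)$ for $0\le u\le t\le T$. By \eqref{eq:lambda} and \eqref{eq:voc},
\[
e^{\lambda(\rho)T}\le\Psi(\rho,T)\le2\norm{(\varepsilon A)^{-1}}(1+LT)\Psi_0(T+\varepsilon).
\]
In particular, $e^{-\beta T}\Psi_0(T)\to\infty$.

\emph{Step 2: the growth can be started from every vector.} The linear span $\mathcal A$ of $\mathcal S$ is an algebra. Let $\theta=\varepsilon/2$. Holding all readings at time $0$ for a duration $\theta$ gives $I+\theta A\in\mathcal S$. Hence $A\in\mathcal A$, and $A^{-1}\in\mathcal A$ by the Cayley-Hamilton theorem. Now continue for another $\theta$ units of time, with $\sigma_{ij}=\theta$ for one pair $(i,j)$ and all other readings still at time $0$. This gives $I+2\theta A+\theta^2A_{ij}A\in\mathcal S$. Therefore every $A_{ij}$ belongs to $\mathcal A$. By irreducibility, $\mathcal A\xi=\R^d$ for all $\xi\ne0$.

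Choose a basis $Q_1,\ldots,Q_N$ of $\mathcal A$ from $\mathcal S$, with durations at most $T_1$. The continuous function $(P,\xi)\mapsto\max_k\norm{PQ_k\xi}$ is positive when $P\ne0$ and $\xi\ne0$. By compactness, there is $c>0$ such that
\[
\max_k\norm{PQ_k\xi}\ge c\norm P\norm\xi
\]
for all matrices $P$ and vectors $\xi$. By Step 1, some $P\in\mathcal S$ with duration $T_2$ satisfies $c\norm P\ge2e^{\beta(T_1+T_2)}$. Given a unit vector $\xi$, run the schedule of a maximizing $Q_k$ and then that of $P$. This verifies Definition \ref{def:att} with $v=0$ and $T_*=T_1+T_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
For the lower bound we may assume $\rho\ge1$, since otherwise $g_\rho\le1$. We may also assume $v\le\rho$, since $g_\rho$ is constant beyond $\rho$. Take $\sigma(t)=(t-\rho)^+$ and $y(0)=1$. Then $y(t)=1-t$ for $0\le t\le\rho$, and $\dot y(1+u)=-\min\{1,\rho-u\}$ for $0\le u\le\rho$. Hence $y(1+v)=-g_\rho(v)$. Repeating this fresh non-decreasing schedule gives $\lambda(\rho)\ge\lambda_1(\rho)$.

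For the upper bound, let $y$ be any $\rho$-solution with history bounded by $1$. We prove $|y(t)|\le(1+t)e^{\lambda_1(\rho)t}$ by induction on $\lceil t\rceil$. The case $t=0$ is clear. Let $t>0$, assume by symmetry that $y(t)<0$, and put $Y=\sup_{u\le t}y(u)$. If $Y\le1$, then $\dot y\ge-1$ on $[0,t]$, so $|y(t)|\le1+t$.

Otherwise $Y=y(t')$ for some $t'\in(0,t)$. Let $t_0$ be the last zero of $y$ in $(t',t)$. Since $\dot y\ge-Y$ on $[0,t]$, we have $t_0-t'\ge1$ and
\[
y(u)\le Y\min\{1,(t_0-u)^+\}\qquad\text{for all }u\le t .
\]
The right side is non-increasing in $u$, and $\sigma(t_0+u)\ge t_0+u-\rho$. Hence $-\dot y(t_0+u)\le Y\min\{1,(\rho-u)^+\}$ for almost every $u\in[0,t-t_0]$. Integration gives
\[
|y(t)|\le Yg_\rho(t-t_0)\le Ye^{\lambda_1(\rho)(1+t-t_0)}\le|y(t')|e^{\lambda_1(\rho)(t-t')}.
\]
As $t'\le t-1$, the induction hypothesis completes the proof.
\end{proof}

\begin{thebibliography}{99}

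\bibitem{Benaim} M. Bena\"im, Dynamics of stochastic approximation algorithms, in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics 1709, Springer, 1999, 1--68.

\bibitem{Bhatnagar} S. Bhatnagar, The Borkar-Meyn theorem for asynchronous stochastic approximations, \emph{Systems \& Control Letters} 60 (2011), 472--478.

\bibitem{Blackwell} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

\bibitem{Borkar98} V. S. Borkar, Asynchronous stochastic approximations, \emph{SIAM J. Control Optim.} 36 (1998), 840--851.

\bibitem{BCDKM} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning, arXiv:2110.14427.

\bibitem{BM} V. S. Borkar and S. P. Meyn, The O.D.E. method for convergence of stochastic approximation and reinforcement learning, \emph{SIAM J. Control Optim.} 38 (2000), 447--469.

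\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{MN} I. Meilijson and A. N\'adas, Convex majorization with an application to the length of critical paths, \emph{J. Appl. Probab.} 16 (1979), 671--677.

\bibitem{Redder} A. Redder, \emph{Distributed Asynchronous Stochastic Approximation Algorithms with unbounded Stochastic Information Delays -- Theory and Applications}, dissertation, Paderborn University, 2024.

\bibitem{RRK} A. Redder, A. Ramaswamy and H. Karl, Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays, arXiv:2305.07091, 2023.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{SB} J. I. Stavroulakis and E. Braverman, Stability and oscillation of linear delay differential equations, arXiv:2012.10726.

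\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, Distributed asynchronous deterministic and stochastic gradient optimization algorithms, \emph{IEEE Trans. Automat. Control} 31 (1986), 803--812.

\bibitem{Wirth} F. Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra Appl.} 342 (2002), 17--40.

\bibitem{YWS} H. Yu, Y. Wan and R. S. Sutton, Asynchronous stochastic approximation with applications to average-reward reinforcement learning, arXiv:2409.03915.

\bibitem{ZJT} X. Zheng, T. Javidi and B. Touri, Convex and non-convex federated learning with stale stochastic gradients: diminishing step size is all you need, arXiv:2603.02639, 2026.

\bibitem{Zhou} Z. Zhou, P. Mertikopoulos, N. Bambos, P. W. Glynn and Y. Ye, Distributed stochastic optimization with large delays, arXiv:2107.02919.

\end{thebibliography}

\end{document}
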